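# How Many Users Must an Advertising Index Keep? Targeted Influence Maximization with Independent Keywords

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Keyword-based targeted influence maximization (KB-TIM) asks for $k$ seeds that best reach the audience of an advertisement. Its standard indexes can hold entries for all $n$ users of the network. We show that far fewer users are needed when the keywords of an advertisement are drawn independently, from arbitrary unknown distributions. The network and the user profiles are unrestricted.

For constants $\alpha\in(0,1]$ and $\varepsilon>0$, we build an index of size $n^{\alpha}\cdot\mathrm{poly}(k,q,d,1/\delta)$, where $q$ is the query length and $d$ is the vocabulary size. It achieves ratio $1-e^{-\alpha}-\varepsilon$ with probability $1-\delta$ over the query and the construction. It is built in polynomial time from sampled queries and is searched by the usual greedy algorithm. If $2k$ seeds may be used, a $(1-1/e-\varepsilon)$ fraction of the $k$-seed optimum is reached with $\sqrt n$ in place of $n$.

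The exponent is optimal for polynomial-time schemes unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For a single seed the ratio improves to $\alpha-\varepsilon$, which is optimal unconditionally. Some assumption on the queries is necessary: without one, any constant ratio needs $n^{1-o(1)}$ bits.

## 1. INTRODUCTION

An advertising platform runs many campaigns over one social network, and each campaign has its own audience. Li, Zhang and Tan [21] modelled this as the KB-TIM query: given a list of keywords, find $k$ seeds with the largest expected influence on the users interested in those keywords. They sample reverse reachable (RR) sets for every keyword offline, and obtain a $(1-1/e-\varepsilon)$-approximation online by greedy coverage. Their incremental index, IRR, also sorts the users of each keyword by estimated influence, so that a query can often stop after a short prefix.

IRR rests on the hope that most users never need to be considered as seeds. No bound supports this hope, and the prefix that IRR reads can be almost the whole network. Recent algorithms solve a single influence maximization instance in nearly linear time for every budget [26, 28], but they still process the whole network. This raises a question: *if the index keeps only some of the users, how much influence can it still guarantee?*

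Two simple baselines are discouraging. A uniformly random pool of users needs size $\alpha n$ to retain an $\alpha$ fraction of the optimum. A table of answers for all subqueries with $\alpha q$ of the $q$ keywords has about $d^{\alpha q}$ entries.

We show that, when keywords are drawn independently, about $n^\alpha$ users do the work that $\alpha n$ random users would do. The reason is information-theoretic. The name of a seed carries at most $\ln n$ nats about the query. Because the keywords are independent, a random $\alpha$ fraction of them accounts for at most an $\alpha$ fraction of this information on average. The same keywords account for an $\alpha$ fraction of the influence. Our contributions are as follows.

1. We give an index of size $n^\alpha\,\mathrm{poly}(b,q,d,1/\delta)$ for independent keywords. With probability $1-\delta$ it returns $b\ge k$ seeds that reach a $1-e^{-\alpha b/k}-\varepsilon$ fraction of the $k$-seed optimum (Theorem 1). In particular, the ratio $1-1/e-\varepsilon$ of [21] is kept on such queries with $n^{1-\Omega(\varepsilon)}$ in place of $n$.
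2. We allow dependent keywords. If the query distribution is at most $D$ times a product distribution, the same bound holds with $(Dn)^\alpha$ in place of $n^\alpha$.
3. We prove that for one seed the exponents of both $n$ and $D$ are optimal among all data structures, as long as $(Dn)^\alpha$ is polynomially smaller than $n$ (Theorem 2).
4. We prove that for large $k$ the curve $1-e^{-\alpha b/k}$ is optimal among polynomial-time schemes, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

The index is sublinear when $D$, $b$, $q$, $d$ and $1/\delta$ are $n^{o(1)}$ and $\alpha<1$. The degree of the polynomial overhead depends on $\alpha$ and $\varepsilon$, but not on $q$. For constant $q$ a full table of answers already has size polynomial in $d$ and $b$, so the result concerns growing query lengths. The bounds are asymptotic, and we report no experiments.

Section 2 reviews KB-TIM and RR sets. Section 3 defines the problem and states the results. Section 4 presents the index, and Section 5 proves the lower bounds. Section 6 discusses related work and Section 7 concludes.

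## 2. PRELIMINARY

### 2.1 Targeted Influence Maximization

Let $G=(V,E)$ be a network with $n\ge2$ users under the independent cascade model [19]. Each edge is live independently with its own probability, and a seed set activates everything it reaches along live edges. The upper bound uses only the ability to sample RR sets. It therefore also holds for linear threshold and other efficiently samplable triggering models.

Let $T$ be a vocabulary of $d\ge2$ keywords. User $v$ has relevance $\phi_w(v)\ge0$ to keyword $w$; in [21] this is a tf-idf score. Put $\phi_w=\sum_v\phi_w(v)$ and
$$\sigma_w(S)=\sum_{v\in V}\phi_w(v)\Pr[S\text{ activates }v].$$

**Definition 1 (KB-TIM).** A query is a list $Q=(w_1,\dots,w_q)\in T^q$. Its objective is $\sigma_Q=\sum_{j=1}^q\sigma_{w_j}$, and $\mathrm{OPT}(Q)=\max_{|S|\le k}\sigma_Q(S)$.

The vocabulary may contain a blank keyword of zero relevance. A keyword set in the sense of [21] is then a list of distinct keywords padded with blanks.

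### 2.2 Weighted RR Sets

A weighted RR set for $w$ is drawn by choosing a root $v$ with probability $\phi_w(v)/\phi_w$ and collecting the users that reach $v$ along live edges. It meets $S$ with probability $\sigma_w(S)/\phi_w$ [6, 21]. Given a family $\mathcal R_w$ of $\theta_w$ such sets, each of weight $c_R=\phi_w/\theta_w$, define
$$f_w(S)=\sum_{R\in\mathcal R_w}c_R\,\mathbf 1[R\cap S\ne\emptyset],\qquad f_Q=\sum_{j=1}^q f_{w_j}.$$
We write $f_Q(u\mid S)=f_Q(S\cup\{u\})-f_Q(S)$. The next lemma is a routine form of the sampling bounds in [21, 27].

**Lemma 1.** *Let $b\ge k$, let $\varepsilon,\delta\in(0,1)$, and put $\ell=\ln(nd/\delta)$. In polynomial time one can sample families $\mathcal R_w$ such that, with probability at least $1-\delta$:*

1. *$|f_Q(S)-\sigma_Q(S)|\le\varepsilon\,\mathrm{OPT}(Q)$ for all $Q\in T^q$ and all $|S|\le b$;*
2. *every user lies in $O(b^2q^2\ell/\varepsilon^2)$ sets of each $\mathcal R_w$.*

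*Proof.* Keywords with $\phi_w=0$ get no sets. For the others let $\sigma_w^*=\max_u\sigma_w(\{u\})$. A seed activates itself, so $\sigma_w^*\ge\phi_w/n$.

We use the Chernoff bound $2\exp(-\theta x^2/(2p+x))$ for a deviation $x$ in the mean of $\theta$ Bernoulli($p$) trials. With probability $1-\delta/2$, a preliminary sample of $O(n\ell)$ sets per keyword estimates every $\sigma_w(\{u\})$ to within $\sigma^*_w/3$. This gives numbers $\hat\sigma_w\in[\sigma_w^*/2,\sigma_w^*]$.

Now draw $\theta_w=\lceil Cb^2q^2\ell\,\phi_w/(\varepsilon^2\hat\sigma_w)\rceil$ fresh sets, for a large constant $C$. If $|S|\le b$, then $\sigma_w(S)\le b\sigma_w^*$. Hence $|f_w(S)-\sigma_w(S)|>\varepsilon\sigma_w^*/q$ has probability at most $2e^{-Cb\ell/3}$. Take a union bound over at most $d(n+1)^b$ pairs $(w,S)$.

Part 1 follows by summing over the query, since $\sigma_{w_j}^*\le\mathrm{OPT}(Q)$. For part 2, user $u$ lies in $\theta_wf_w(\{u\})/\phi_w\le2\theta_w\sigma_w^*/\phi_w$ sets. ∎

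## 3. INDEXING FOR A QUERY WORKLOAD

### 3.1 Problem Definition

A *workload* is a probability distribution $\nu$ on $T^q$.

**Definition 2 (Smooth workload).** For $D\ge1$, a workload is *$D$-smooth* if some product distribution $\mu=\mu_1\times\dots\times\mu_q$ satisfies $\nu(Q)\le D\mu(Q)$ for all $Q$. When $D=1$ we say that the keywords are *independent*.

Drawing $q$ keywords from any popularity distribution is 1-smooth. So is including each keyword independently with its own probability: give each keyword a slot, which is blank when the keyword is absent. Conditioning either model on an event of probability $1/D$, such as having no repeated keyword, gives a $D$-smooth workload.

**Definition 3 (Index scheme).** An *index scheme* consists of a builder and a query algorithm. The builder sees the network, the profiles and samples from the workload, and writes an index. The query algorithm sees only the index and the query, and outputs a set $S$ of at most $b$ users, where $b\ge k$. Its *ratio* on $Q$ is $\sigma_Q(S)/\mathrm{OPT}(Q)$.

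Ordinary KB-TIM is the case $b=k$. Upper bounds count machine words and lower bounds count bits; the logarithmic difference does not affect exponents. The lower bounds hold even if the builder knows $\nu$ and shares its random bits with the query algorithm.

**Example 1.** Take $k=b=1$ and a network without edges. Slot $j$ holds one of two keywords, $(j,0)$ or $(j,1)$, with equal probability. For each $x\in\{0,1\}^q$ there is a user with relevance 1 to the keywords $(j,x_j)$. Each keyword also has $2^q$ specialists, with relevance 2 to that keyword alone. For $q\ge2$ we have $\mathrm{OPT}(Q)=q$.

If each keyword's users are sorted by influence, as in IRR, the first $2^q=\Omega(n/\log n)$ users of every list are specialists. They give ratio only $2/q$. In contrast, one user for each pattern on the first $\lceil\alpha q\rceil$ slots gives ratio at least $\alpha$, with a pool of size $O(n^\alpha)$.

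### 3.2 Main Results

The first theorem shows that a pool as good as that of Example 1 exists in every network, and that it can be found from samples.

**Theorem 1.** *Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. There is an index scheme with the following properties for all $k\le b$, all $\delta\in(0,1)$ and every $D$-smooth workload $\nu$, where $D$ is given to the builder.*

- *The builder runs in time polynomial in the input size, $b$, $q$ and $1/\delta$.*
- *The index size and the query time are $(Dn)^\alpha\,(bqd/\delta)^{O(1)}$. The exponent $O(1)$ depends only on $\alpha$ and $\varepsilon$.*
- *With probability at least $1-\delta$ over the construction and an independent query $Q\sim\nu$, the ratio is at least*
$$1-(1-\alpha/k)^b-\varepsilon\ \ge\ 1-e^{-\alpha b/k}-\varepsilon .$$

**Theorem 2.** *Fix integers $k\le b$ and constants $\varepsilon>0$, $\alpha>0$, $c\ge0$ with $\alpha(1+c)<1$. Consider any index scheme, with unlimited running time, whose index has at most $n^{\alpha(1+c)}$ bits. For infinitely many $n$ there is an edgeless network with $q,d=O(\log n)$, and an $O(n^c)$-smooth workload, on which the scheme attains ratio $(\alpha+\varepsilon)b/k$ with probability $o(1)$. For $c=0$ the keywords are independent.*

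For $k=b=1$ the two theorems match: size $(Dn)^{\alpha}$ buys ratio $\alpha$. Taking $\alpha$ small and $\alpha(1+c)$ close to 1 shows that, for $b=k$ and unrestricted workloads, every constant ratio needs $n^{1-o(1)}$ bits.

**Theorem 3.** *Fix $\alpha\in(0,1)$, $\varepsilon>0$, and integers $\kappa,C\ge1$, and let $b=\kappa k$. Suppose a randomized polynomial-time index scheme uses at most $n^\alpha(bqd)^C$ bits. Suppose also that it attains ratio $1-e^{-\alpha\kappa}+\varepsilon$ with probability at least $1/2$, for every $k$ and every instance with independent keywords. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 4. THE POOLED RR INDEX

In Sections 4.1 to 4.3, the families $\mathcal R_w$ are fixed and arbitrary, $\nu$ is $D$-smooth, and $\alpha,\varepsilon,\delta\in(0,1]$.

### 4.1 Popularity of a User

For a distribution $p$ on $V$ write $p(R)=\sum_{u\in R}p(u)$. The usual linear relaxation of maximum coverage is
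$$\mathrm{LP}(Q)=\max_p\ \sum_{j=1}^q\sum_{R\in\mathcal R_{w_j}}c_R\min\{1,\,k\,p(R)\}.$$
Let $p_Q$ be the maximizer returned by a fixed deterministic polynomial-time solver. Taking $p$ uniform on $S$ gives
$$f_Q(S)\le \mathrm{LP}(Q)\qquad\text{whenever }|S|\le k.\tag{1}$$
Let $\lambda(Q)$ be the largest LP value of a single keyword of $Q$. It takes at most $d$ different values, and
$$\lambda(Q)\le\mathrm{LP}(Q)\le q\,\lambda(Q).\tag{2}$$

The *popularity* of a user is $\pi(u)=\mathbb E_{Q\sim\nu}\,p_Q(u)$. Our pool will be a sample from $\pi$. The analysis uses the following parameters.

| Notation | Value |
|---|---|
| $\tau$ | $\alpha\varepsilon\delta/(16kqd)$ |
| $\rho$ | $\ln(q/\tau)$ |
| $\Lambda$ | $\ln(eDn/\tau)$ |
| $L_0$ | $\exp\big(\alpha\Lambda+\sqrt{3\rho\Lambda\ln(2/(\alpha\varepsilon))}\big)$ |
| $L$ | $L_0/\tau$ |

Replace each $\mu_j$ by its mixture with the uniform distribution on $T$, giving the latter weight $1/(q+1)$. Since $(q/(q+1))^q\ge1/e$, we may assume
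$$\nu\le eD\mu,\qquad \mu_j(w)\ge\frac1{(q+1)d}\ge\frac\tau q.\tag{3}$$

### 4.2 What a Subset of the Keywords Reveals

Let $P$ be the joint law $P(Q,u)=\nu(Q)p_Q(u)$. Under $P$, let $P_j(\cdot\mid w_{<j},u)$ be the conditional law of the $j$-th keyword, chosen arbitrarily when the condition has probability zero. For $(Q,u)$ in the support of $P$, define
$$r_j=\frac{P_j(w_j\mid w_{<j},u)}{\mu_j(w_j)}.$$
Then
$$\nu(Q)p_Q(u)=\pi(u)\prod_jP_j(w_j\mid w_{<j},u)=\pi(u)\,\mu(Q)\prod_jr_j.\tag{4}$$

For $J\subseteq[q]$, call the triple $(Q,u,J)$ *cheap* if $\prod_{j\in J}r_j\le L_0$. Write $Q_J$ for the restriction of $Q$ to the slots in $J$, and put $\mu_J=\prod_{j\in J}\mu_j$. The first lemma says that cheap triples cannot make a user much more likely than its popularity.

**Lemma 2.** *For every $J\subseteq[q]$, every $z\in T^J$ and every user $u$,*
$$\sum_{Q:\ Q_J=z,\ (Q,u,J)\text{ cheap}}\nu(Q)\,p_Q(u)\ \le\ L_0\,\pi(u)\,\mu_J(z).$$

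*Proof.* By (4), each term is at most
$$L_0\,\pi(u)\,\mu_J(z)\prod_{j\notin J}P_j(w_j\mid w_{<j},u).$$
Consider the process that fills the slots in order, copying $z_j$ when $j\in J$ and sampling from $P_j$ otherwise. The last product is the probability that this process writes $Q$. These probabilities sum to 1. ∎

From now on, $J$ is a random set that contains each slot independently with probability $\alpha$.

**Lemma 3.** *There is a set of pairs $(Q,u)$, called regular, with $P$-probability at least $1-3\tau$, such that every regular pair satisfies*
$$\Pr_J[(Q,u,J)\text{ is not cheap}]\le\alpha\varepsilon/2 .$$

*Proof.* Call a pair in the support of $P$ regular if

- (i) $\pi(u)\ge\tau/n$;
- (ii) $r_j\ge\tau/q$ for all $j$;
- (iii) $\prod_j\frac{1+1/r_j}{2}\le1/\tau$.

Condition (i) fails with probability at most $\tau$. Given $u$ and $w_{<j}$, the event $r_j<\tau/q$ has probability at most $\sum_w(\tau/q)\mu_j(w)=\tau/q$. So (ii) fails with probability at most $\tau$. Under the same conditioning, $\mathbb E[1/r_j]\le\sum_w\mu_j(w)=1$. The product in (iii) therefore has mean at most 1, and Markov's inequality bounds its failure probability by $\tau$.

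Fix a regular pair and put $\xi_j=\ln r_j$. By (ii) and (3), $|\xi_j|\le\rho$. By (i), (3) and (4),
$$\sum_j\xi_j=\ln\frac{\nu(Q)p_Q(u)}{\pi(u)\mu(Q)}\le\Lambda .$$
Since $(1+e^{-\xi})/2=e^{-\xi/2}\cosh(\xi/2)$, condition (iii) gives
$$\sum_j\ln\cosh(\xi_j/2)\le\Lambda/2+\ln(1/\tau)\le3\Lambda/2 .$$

The function $s\mapsto\ln\cosh(\sqrt s/2)$ is concave and vanishes at 0. At $s=\rho^2$ it is at least $\rho/2-\ln2\ge\rho/4$, because $\rho\ge\ln32$. Hence $\xi^2\le4\rho\ln\cosh(\xi/2)$ whenever $|\xi|\le\rho$, and so
$$\sum_j\xi_j^2\le6\rho\Lambda .$$

The sum $\sum_{j\in J}\xi_j$ has mean at most $\alpha\Lambda$. By Hoeffding's inequality, it exceeds $\alpha\Lambda+t$ with probability at most $\exp(-t^2/(3\rho\Lambda))$. Take $t=\sqrt{3\rho\Lambda\ln(2/(\alpha\varepsilon))}$. ∎

### 4.3 Popular Users Serve Most Queries

For a query $Q$ and a set $S\subseteq V$, define
$$g(Q,S)=\alpha\big((1-\varepsilon)\mathrm{LP}(Q)-f_Q(S)\big),$$
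$$A(Q,S)=\{u\in V:\ k\,f_Q(u\mid S)\ge g(Q,S)\}.$$
A user in $A(Q,S)$ closes an $\alpha/k$ fraction of the gap between $f_Q(S)$ and $(1-\varepsilon)\mathrm{LP}(Q)$. Call $Q$ *served* if $\pi(A(Q,S))\ge1/L$ for every $S\subseteq V$.

**Lemma 4.** *A query drawn from $\nu$ is served with probability at least $1-\delta$.*

*Proof.* Suppose not. Then for some value $\lambda$, the class $\mathcal C$ of unserved queries in the support of $\nu$ with $\lambda(Q)=\lambda$ has probability $\beta>\delta/d$.

For each $Q\in\mathcal C$ choose $S_Q$ such that $A_Q=A(Q,S_Q)$ has $\pi(A_Q)<1/L$, and put $g_Q=g(Q,S_Q)$. Since $A_Q\ne V$, we have $g_Q>0$. In particular $\lambda>0$.

*The experiment.* Draw $J$, and independently draw $Q$ from $\nu$ conditioned on $\mathcal C$. Then draw $Q'=(w_1',\dots,w_q')$ from $\nu$ conditioned on $Q'\in\mathcal C$ and $Q'_J=Q_J$. Finally draw $u\sim p_{Q'}$.

Given $J$, the law of $(Q,Q')$ is symmetric in its two arguments. Therefore $J$ is independent of $(Q',u)$, and $(Q',u)$ has law $P$ conditioned on $Q'\in\mathcal C$. By (2),
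$$Z:=\mathbb E\,\mathrm{LP}(Q)=\mathbb E\,\mathrm{LP}(Q')\ge\lambda .$$

For an RR set $R$ put
$$s_R=\frac{\min\{1,kp_{Q'}(R)\}}{p_{Q'}(R)},$$
with $s_R=0$ if $p_{Q'}(R)=0$. Then $0\le s_R\le k$, and
$$\mathbb E\big[s_R\mathbf 1[u\in R]\ \big|\ J,Q,Q'\big]=\min\{1,kp_{Q'}(R)\}\le1.\tag{5}$$
Define
$$a_j=\sum_{R\in\mathcal R_{w_j'}}c_Rs_R\mathbf 1[u\in R],\qquad a=\sum_{j=1}^qa_j .$$
These depend only on $(Q',u)$. By (5), $\mathbb E\,a=Z$. By (1) and (2), $a\le kf_{Q'}(\{u\})\le kq\lambda$. We estimate $\mathbb E\big[a\,\mathbf 1[u\in A_Q]\big]$ in two ways.

*Lower estimate.* For $j\in J$ we have $w_j=w_j'$. Let
$$Y=\sum_{j\in J}\ \sum_{R\in\mathcal R_{w_j}:\ R\cap S_Q=\emptyset}c_Rs_R\mathbf 1[u\in R].$$
Then $Y\le a$ and $Y\le kf_Q(u\mid S_Q)$. Since $g_Q>0$, it follows that
$$Y\le g_Q+a\,\mathbf 1[u\in A_Q].$$

The sum $Y$ is obtained from $\sum_{j\in J}a_j$ by dropping the sets that meet $S_Q$. By (5), the dropped terms have conditional mean at most $\sum_{j\in J}f_{w_j}(S_Q)$. The set $J$ is independent of $(Q',u)$, and it is also independent of $Q$. Hence
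$$\mathbb E\,Y\ \ge\ \alpha Z-\alpha\,\mathbb E f_Q(S_Q)\ =\ \mathbb E\,g_Q+\alpha\varepsilon Z .$$
Combining the two displays gives
$$\mathbb E\big[a\,\mathbf 1[u\in A_Q]\big]\ge\alpha\varepsilon Z.\tag{6}$$

*Upper estimate.* We split the expectation into three cases.

First, $(Q',u)$ is irregular with probability at most $3\tau/\beta$. This case contributes at most $3\tau kq\lambda/\beta$.

Second, suppose $(Q',u)$ is regular but $(Q',u,J)$ is not cheap. Since $J$ is independent of $(Q',u)$, Lemma 3 bounds the contribution by $(\alpha\varepsilon/2)\,\mathbb E\,a=\alpha\varepsilon Z/2$.

Third, suppose $(Q',u,J)$ is cheap. Fix $J$, and let $\mathcal C_z=\{Q\in\mathcal C:Q_J=z\}$. Applying Lemma 2 to the sum over $Q'$, and summing over the $z$ with $\mathcal C_z$ nonempty, we get
$$\Pr[\text{cheap and }u\in A_Q\mid J]\ \le\ \sum_z\sum_{Q\in\mathcal C_z}\frac{\nu(Q)}{\beta}\cdot\frac{L_0\,\pi(A_Q)\,\mu_J(z)}{\nu(\mathcal C_z)}\ \le\ \frac{L_0}{\beta L}=\frac\tau\beta .$$
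This case contributes at most $\tau kq\lambda/\beta$.

Since $\beta>\delta/d$, the total is at most
$$\frac{\alpha\varepsilon Z}2+\frac{4\tau kq\lambda}{\beta}\ <\ \frac{\alpha\varepsilon Z}{2}+\frac{\alpha\varepsilon\lambda}{4}\ <\ \alpha\varepsilon Z .$$
This contradicts (6). ∎

### 4.4 Index Construction and Query Processing

The builder does not need $\mu$, the ratios $r_j$ or the popularities. It solves sampled queries and remembers one user from each solution.

**Algorithm 1: BuildPool**

1. Sample the families $\mathcal R_w$ as in Lemma 1.
2. Set $M=\lceil L\,(b\ln(n+1)+\ln(1/\delta))\rceil$. If $M\ge n$, let the pool be $V$ and go to step 4.
3. Repeat $M$ times: draw $Q\sim\nu$, compute $p_Q$, draw $u\sim p_Q$, and add $u$ to the pool.
4. For each keyword $w$, store the weight $\phi_w/\theta_w$. For each pool user, store the list of sets of $\mathcal R_w$ that contain it. Discard everything else.

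**Algorithm 2: QueryPool($Q$)**

1. Set $S=\emptyset$.
2. Repeat $b$ times: add to $S$ a pool user that maximizes $f_Q(u\mid S)$.
3. Return $S$.

**Lemma 5.** *For each served query $Q$, with probability at least $1-\delta$ over the pool, Algorithm 2 returns a set $S$ with*
$$f_Q(S)\ge(1-\varepsilon)\big(1-(1-\alpha/k)^b\big)\mathrm{LP}(Q).$$

*Proof.* If the pool is $V$, it meets every $A(Q,S)$. Otherwise it consists of $M$ independent draws from $\pi$, and it misses a given $A(Q,S)$ with probability at most $e^{-M/L}$. There are at most $(n+1)^b$ sets $S$ with $|S|<b$. So with probability at least $1-\delta$, the pool meets $A(Q,S)$ for all of them.

On this event we argue as in the standard greedy analysis [24]. The gap $\Gamma=(1-\varepsilon)\mathrm{LP}(Q)-f_Q(S)$ is at most $(1-\alpha/k)\Gamma$ after each step. Iterating $b$ times proves the claim. ∎

*Proof of Theorem 1.* Assume $\varepsilon\le1/2$, and run the algorithms with $\alpha'=(1-\varepsilon)\alpha$ in place of $\alpha$. If the size bound in part 2 of Lemma 1 fails, the builder gives up.

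The function $\gamma(x)=1-(1-x/k)^b$ is concave on $[0,1]$ and vanishes at 0. Hence $\gamma(\alpha')\ge(1-\varepsilon)\gamma(\alpha)$. By Lemma 1 and (1), $\mathrm{LP}(Q)\ge(1-\varepsilon)\mathrm{OPT}(Q)$. So Lemmas 1, 4 and 5 give, with probability at least $1-3\delta$,
$$\sigma_Q(S)\ge\big((1-\varepsilon)^3\gamma(\alpha)-\varepsilon\big)\mathrm{OPT}(Q)\ge(\gamma(\alpha)-4\varepsilon)\,\mathrm{OPT}(Q).$$

For the size, the inequality of arithmetic and geometric means gives
$$\sqrt{3\rho\Lambda\ln\tfrac{2}{\alpha'\varepsilon}}\ \le\ \frac{\alpha\varepsilon}{2}\Lambda+\frac{3\rho}{2\alpha\varepsilon}\ln\tfrac2{\alpha'\varepsilon}.$$
Therefore
$$L\le(Dn)^{\alpha(1-\varepsilon/2)}(kqd/\delta)^{O(1)}.$$
The index has $O(Md\,b^2q^2\ell/\varepsilon^2)$ entries, and the slack in the exponent of $Dn$ absorbs the powers of $\log n$. A query makes $b$ passes over the lists of its keywords. The builder solves fewer than $n$ linear programs of polynomial size. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎

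*Mixtures.* Suppose $\nu$ is a mixture of $r$ unknown $D$-smooth workloads, for example one per product category. Components of weight below $\delta/r$ have total weight at most $\delta$. For every other component, $\pi$ is at least $\delta/r$ times that component's popularity distribution. Applying Lemma 4 to each component shows that Theorem 1 still holds, with the size and query time multiplied by $O(r/\delta)$.

## 5. LOWER BOUNDS

### 5.1 Small Indexes Find Few Matches

Let $T=[q]\times[h]$, and let slot $j$ use only the keywords $(j,x)$ with $x\in[h]$. Queries are then words in $[h]^q$. Let $W_1,\dots,W_N$ be independent uniform words in $[h]^q$. For $\omega\in(0,1]$, say that $i$ *matches* $Q$ if $W_i$ and $Q$ agree in at least $\omega q$ slots.

**Lemma 6.** *Let $I$ be a string of at most $s$ bits, $s\ge1$, computed from $W_1,\dots,W_N$. Suppose an algorithm sees $I$ and $Q$ and outputs at most $b$ elements of $[N]$. Put*
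$$\eta=1/q+2b^2q^2s\,2^qh^{-\omega q}.$$

1. *If $Q$ is uniform and independent of the $W_i$, then some output matches $Q$ with probability at most $\eta$.*
2. *If $Q=W_i$ for a uniform $i\in[N]$, then some output matches $Q$ with probability at most $2\eta+b/N+2\sqrt{s/N}$.*

*Proof.* Fix all random bits of the builder and of the algorithm. The entropy of $I$ is at most $2s$ nats. A fixed word agrees with a uniform word in at least $\omega q$ slots with probability at most $p=2^qh^{-\omega q}$.

(1) Let $\psi_i(I)$ be the total variation distance between the law of $W_i$ given $I$ and the uniform law. The $W_i$ are independent, so their mutual informations with $I$ sum to at most $2s$. Pinsker's inequality gives $\mathbb E\sum_i\psi_i^2\le s$. Hence the set $K=\{i:\psi_i>1/(bq)\}$ has $\mathbb E|K|\le b^2q^2s$.

Since $Q$ is independent of $(W,I)$, some element of $K$ matches $Q$ with probability at most $b^2q^2sp$. Given $(I,Q)$, each output outside $K$ matches with probability at most $p+1/(bq)$. Adding these bounds proves part 1.

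(2) Let $Q^\circ$ be a fresh uniform word. Let $\Delta_i$ be the total variation distance between $(I,W_{<i},W_i)$ and $(I,W_{<i},Q^\circ)$. By Pinsker's inequality, $2\Delta_i^2$ is at most the mutual information of $W_i$ and $I$ given $W_{<i}$. The chain rule gives $\sum_i\Delta_i^2\le s$, so the average of $\Delta_i$ is at most $\sqrt{s/N}$.

Consider the event that the output contains $i$, or contains a matching element smaller than $i$. It is determined by $I$, $W_{<i}$ and the query. With query $Q^\circ$, its probability averaged over $i$ is at most $b/N+\eta$, by part 1. With query $W_i$, it is therefore at most $b/N+\eta+\sqrt{s/N}$.

The same argument in reverse order bounds the probability of a matching output larger than $i$ by $\eta+\sqrt{s/N}$. ∎

### 5.2 An Unconditional Bound

*Proof of Theorem 2.* We may shrink $\varepsilon$ so that $\omega=\alpha+\varepsilon\le1$. Fix an integer $h\ge4^{1/\varepsilon}$ and let $q\to\infty$.

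For each $i\in[N]$ create $k$ users with relevance 1 to the keywords $(j,W_i(j))$ and relevance 0 to all others. There are no edges, and $n=kN$. If some $W_i$ equals $Q$, then $\mathrm{OPT}(Q)=kq$. If no output matches $Q$, then $\sigma_Q(S)<\omega bq$. When both hold, the ratio is below $(\alpha+\varepsilon)b/k$.

For $c=0$, take $N=qh^q$ and the uniform workload. Some $W_i$ equals $Q$ with probability at least $1-e^{-q}$. The index has $s=O(qh^{\alpha q})$ bits, so
$$\eta=1/q+q^{O(1)}(2h^{-\varepsilon})^q=o(1).$$
Apply part 1 of Lemma 6.

For $c>0$, take $N=\lceil h^{q/(1+c)}\rceil$, and let $\nu$ be the law of $W_i$ for a uniform $i$. For a constant integer $t>(1+c)/c$, some word occurs $t$ times with probability at most $h^q(N/h^q)^t=o(1)$. Otherwise $\nu$ is $D$-smooth with $D\le th^q/N=O(n^c)$. Now $s=O(h^{\alpha q})$, so $\eta=o(1)$. Also $s/N=o(1)$, because $\alpha(1+c)<1$. Apply part 2 of Lemma 6.

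In both cases $q,d=O(\log n)$, and averaging over the $W_i$ yields a fixed instance. ∎

The instance with $c=0$ also limits sorted access. Whatever order each keyword's list has, the first $t$ positions of all lists contain at most $dt$ users. One of them matches $Q$ with probability at most $dt\,2^qh^{-\omega q}$. So for $b=k$, an algorithm that returns only users it has seen in the lists needs depth $n^{\alpha-o(1)}$ to attain ratio $\alpha$ with constant probability.

### 5.3 A Tight Bound for Efficient Schemes

We use the following form of Feige's theorem [15], due to Feige, Lovász and Tetali [16].

**Fact 1.** *For all constants $\kappa,\zeta>0$ it is NP-hard, given a family $\mathcal F$ of subsets of a universe $U$ and an integer $k$, to distinguish the following cases.*

- *YES: some $k$ members of $\mathcal F$ cover $U$.*
- *NO: for every $t\le\kappa k$, any $t$ members cover at most a $1-(1-1/k)^t+\zeta$ fraction of $U$.*

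*Proof of Theorem 3.* Choose a constant $\zeta>0$ with $\omega=\alpha+\zeta\le1$ and
$$1-e^{-\omega\kappa}+\zeta<1-e^{-\alpha\kappa}+\varepsilon/2 .$$
Take an instance of Fact 1 and put $m=|U|+|\mathcal F|$. We may assume that $k\le|U|$ and that $k$ exceeds any given constant, since the other instances are solvable in polynomial time.

*The network.* Fix an integer $h\ge4^{1/\zeta}$. Put $q=\lceil(C+4)\log_2m\rceil$ and $N=qh^q$, and draw $W_1,\dots,W_N$.

- For each $y\in U$ and each keyword $(j,x)$ there is a *customer* $(y,j,x)$, with relevance 1 to that keyword only.
- For each $F\in\mathcal F$ and each $i\in[N]$ there is an *influencer* $(F,i)$, with relevance 0 to all keywords.
- Influencer $(F,i)$ has an edge of probability 1 to $(y,j,W_i(j))$ for every $y\in F$ and every $j\in[q]$.

Then $n\le mN$, which is polynomial in $m$. The workload is uniform on $[h]^q$, and every query has exactly $q|U|$ relevant customers.

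Run the scheme on a random query and compute $\sigma_Q(S)$ exactly. Accept if
$$\sigma_Q(S)\ge(1-e^{-\alpha\kappa}+\varepsilon)\,q|U| .$$

*YES case.* With probability at least $1-e^{-q}$, some $W_i$ equals $Q$. The influencers $(F,i)$, with $F$ ranging over a cover of size $k$, then reach every relevant customer. So $\mathrm{OPT}(Q)=q|U|$, and we accept with probability at least $1/2-o(1)$.

*NO case.* The index has at most $s=h^{\alpha q}m^{C+1}q^{O(1)}$ bits. In Lemma 6 we therefore have
$$\eta\le1/q+m^{C+3}q^{O(1)}2^{-q}=o(1).$$
So with probability $1-o(1)$, no output influencer $(F,i)$ has $i$ matching $Q$.

Let $t_j$ be the number of output influencers $(F,i)$ with $W_i(j)=Q_j$. Then $t_j\le b=\kappa k$ and $\sum_jt_j\le\omega qb$. Customers chosen as seeds contribute at most $b\le\kappa|U|$ in total. By Jensen's inequality,
$$\frac{\sigma_Q(S)}{q|U|}\ \le\ \frac\kappa q+\frac1q\sum_{j=1}^q\big(1-(1-1/k)^{t_j}+\zeta\big)\ \le\ \frac\kappa q+\zeta+1-(1-1/k)^{\omega\kappa k}.$$
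For large $k$ and $m$ this is below $1-e^{-\alpha\kappa}+\varepsilon$. So we accept with probability $o(1)$.

Repetition now decides the problem of Fact 1 in BPP. ∎

## 6. RELATED WORK

Influence maximization was formulated by Kempe et al. [19], and reverse sampling made it scalable [6, 27]. Seddighin [26] and Zhang [28] recently removed the dependence of the running time on the budget. Sketches for influence [10] and for coverage [5] keep information about every candidate seed, as the indexes of [21] may do. Topic-aware methods that combine precomputed seed sets [3, 8] are close in spirit to Algorithm 1. They address topic-dependent edge probabilities and do not give a worst-case trade-off between size and ratio. We know of no earlier KB-TIM index of size $n^{1-\Omega(1)}$ with a constant ratio on arbitrary networks and long queries, even for independent keywords.

The closest optimization problem is two-stage submodular maximization [4, 22, 25], which chooses a small ground set for a distribution of objectives. Its guarantees compare the chosen pool with the best pool of the same size. Theorem 1 compares the pool with the whole network, so it also bounds how good the best pool must be. Ground-set pruning [20] treats a single objective. Solution portfolios store whole solutions [12], and can require exponentially many of them to cover all nonnegative combinations of objectives [17]. Succinct coverage oracles [2] answer worst-case coverage queries in small space, with polynomial approximation factors.

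On an edgeless network with one seed, KB-TIM is keyword search with nonnegative scores. In that case Theorem 1 is a guarantee for static index pruning [7]. Fagin's sublinear bound for rank aggregation [13] assumes that the *lists* are independent, whereas our data are arbitrary and only the query is random. The instance optimality of NRA [14], on which IRR is modelled, takes the order of the lists as given. De et al. [11] sparsify suprema of Gaussian processes with additive error and added shifts. We use nonnegative queries, multiplicative error and several interacting seeds.

Several ingredients of our proofs come from elsewhere. The inequality behind Lemma 3 is, in expectation, Shearer's [9]; we need a pointwise version. Converting an information bound into a number of samples is the idea of rejection-sampling protocols [18]. Resampling a configuration given a random part of it, as in Lemma 4, appears in proofs of the spread lemma [1, 23]. Lemma 6 is a standard direct-sum argument.

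## 7. CONCLUSION

We asked how many users a KB-TIM index must keep. For independent keywords, and up to factors polynomial in the budget, query length and vocabulary size, $n^\alpha$ users give ratio $1-e^{-\alpha}-\varepsilon$ on most queries. No efficient scheme of that size achieves a better constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The users can be found by solving sampled queries, and the online greedy algorithm needs no change.

Two questions remain open. The degree of our polynomial overhead grows as $\alpha\varepsilon$ shrinks, so the bound gives no numerical saving at the data sizes of [21]; we do not know whether a fixed small degree suffices. Also, for a fixed $b=k>1$ and unlimited computation, our bounds leave the best ratio between $1-(1-\alpha/k)^k$ and $\alpha$.
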